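# Dimension reduction in linear discriminant analysis: the price of a uniformly vanishing influence

Claude

*Autonomous unpublished manuscript*

## Abstract

For normal groups with a common covariance matrix and collinear centers, a fraction $\varepsilon$ of outliers changes the error rate of a robust Fisher rule only to order $\varepsilon^2$. We ask whether this can remain true when $g$ such groups in $p$ dimensions, no longer collinear, are classified with $s<\min(g-1,p)$ discriminant functions. Any way of choosing the functions is allowed, and any convex allocation regions.

We construct a compact set of models, with groups as far apart as desired, on which the effect of contamination can be uniformly $o(\varepsilon)$ only if the worst-case error rate is at least the total prior probability of the $g-s-1$ least likely groups. The bound is sharp as the separation grows, although a single discriminant function could then make the error rate tend to zero. For a rule that stays below the bound, contamination moves the error rate by order $\varepsilon$ in the worst case, and sampling moves it by order $n^{-1/2}$. With equal priors and rules that treat the labels symmetrically, the bound rises to the error rate of random guessing whenever $g(g-1)$ has a prime factor larger than $s+1$. This includes $s=1$ for every $g\ge3$.

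**Keywords:** Dimension reduction, Discriminant analysis, Error rate, Fixed point, Influence function, Lower bound, Multiple groups, Robustness.

## 1 Introduction

Linear discriminant analysis allocates a $p$-variate observation $x$ to one of $g$ groups by looking at a few linear combinations of its components. If the groups have centers $\mu_j$ and prior probabilities $\pi_j$, Fisher's rule selects the group with the smallest score

$$\|V^t(x-\mu_j)\|^2-2\log\pi_j. \tag{1.1}$$

The $s$ columns of $V$ are the standardized leading eigenvectors of the between groups covariance matrix relative to the within groups one. For normal groups with a common covariance matrix, $s=\min(g-1,p)$ always suffices for an optimal rule. One often takes $s=1$ or $s=2$ instead, so that the groups can be displayed.

Croux, Filzmoser and Joossens (2005; see also 2008) studied this rule with robust estimators plugged in, for $s=1$ and collinear centers. They proved that the influence function of the error rate vanishes, so that outliers act only to second order. They also showed that the second order influence function governs the loss of order $1/n$ at sample size $n$, in the sense of Efron (1975). The case of one discriminant function and non-collinear centers was examined by simulation only.

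Their argument uses the optimality of the rule at the model, but optimality within a restricted class would serve equally well. It is therefore natural to hope that better directions would extend the second order behaviour to general centers. Alternatives to Fisher's directions are studied by Schervish (1984), Loog et al (2001), Hamsici and Martinez (2008) and, in a robust setting, Ferrandi et al (2022).

This paper determines how far such an extension can go when $s<\min(g-1,p)$. We consider all rules with convex allocation regions, and we require the effect of contamination to be $o(\varepsilon)$ uniformly on a compact set of well separated models. The first result is that, in the worst case, such a rule is no more accurate than one that recognizes the $s+1$ most likely groups perfectly and gives up all the others. Giving up the others also attains the bound as the separation grows. The same threshold decides whether the error rate can settle uniformly at rate $1/n$ or only at rate $n^{-1/2}$.

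The second result concerns equal priors and rules that do not depend on how the groups are numbered. Under an arithmetic condition, which for each $s$ excludes only finitely many $g$, the same requirement forces the worst-case error rate of random guessing. With ten equally likely groups, $p\ge3$ and two discriminant functions, the guaranteed accuracy is thus at most 30% in general and 10% for symmetric rules, however distant the groups are.

The proofs are topological. The closest earlier work is that of Ellis (1995, 2013), who showed that plane fitting and other operations, including linear classification, have unavoidable discontinuities. Dym et al (2024) obtained related obstructions for permutation invariant processing of point clouds. A discontinuity of the fitted directions need not be visible in the error rate, so these results do not give ours. Slow rates caused by non-convex classes or several risk minimizers are also known (Lee et al 1998, Mendelson 2008). They concern the loss relative to the best member of a class. Our bounds hold whatever the rule aims at, and they identify how much accuracy must be given up to escape the slow rate.

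Section 2 describes the rules and states the geometric result on which the bounds rest. Section 3 treats contamination, Section 4 finite samples, and Section 5 symmetric rules. Section 6 concludes, and proofs are in the Appendix.

## 2 Error Rate

Fix $g$, $p$ and $1\le s<\min(g-1,p)$, and priors $\pi_1\ge\dots\ge\pi_g>0$. Rules may use the priors, which only strengthens the lower bounds. A *model* is a parameter $\theta=(\mu_1,\dots,\mu_g,\Sigma)$ with $\Sigma$ positive definite. Under its distribution $H_\theta$ we have $P(Y=j)=\pi_j$ and $X|Y=j\sim N(\mu_j,\Sigma)$. The model is *$\Delta$-separated* if all Mahalanobis distances between the centers are at least $\Delta>0$.

A *classifier* $\delta=(R_1,\dots,R_g)$ is a partition of $\mathbb R^p$, up to null sets, into possibly empty allocation regions. We write $\delta\in\mathcal D_s$ if it satisfies the following condition.

**(D)** The regions are convex, and they are invariant under translation by a common linear subspace of dimension $p-s$.

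The second part says that $\delta$ depends on $x$ through $s$ linear functions. Every classifier of the form (1.1) satisfies **(D)**, whatever values are used for $V$, the centers and the penalties. The error rate of $\delta$ is

$$e(\delta,\theta)=1-\sum_{j=1}^g\pi_jP_\theta(X\in R_j\mid Y=j).$$

Two benchmarks will be used:

$$\mathrm{ER}_s(\theta)=\min_{\delta\in\mathcal D_s}e(\delta,\theta)\qquad\text{and}\qquad\beta_s=\pi_{s+2}+\dots+\pi_g.$$

The lower bounds need only models whose centers lie in a space of dimension $q=s+1$. We identify $\mathbb R^q$ with the first $q$ coordinates of $\mathbb R^p$, and a *configuration* $\mu\in(\mathbb R^q)^g$ with the model having these centers and $\Sigma=I_p$. All norms are Euclidean. Let $\mathcal P$ be the set of positive semidefinite $q\times q$ matrices with trace at most one, and let $\lambda(M)$ be the smallest eigenvalue of $M$.

**Proposition 1** *For every $\Delta>0$ there are a compact set $\mathcal C$ of $\Delta$-separated configurations and a constant $L$ with the following property. For every continuous $Q:\mathcal C\to\mathcal P$, there are $\mu\in\mathcal C$ and a set $J$ of $g-s$ labels such that*

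$$(\mu_j-\mu_k)^tQ(\mu)(\mu_j-\mu_k)\le L\,\lambda(Q(\mu))\qquad\text{for all }j,k\in J. \tag{2.1}$$

To see what this means, suppose that $VV^t$ depends continuously on the centers. Its leading $q\times q$ block is singular, and a multiple of this block can serve as $Q$. At some $\Delta$-separated model, $g-s$ of the projected centers $V^t\mu_j$ then coincide.

We shall not assume any continuity of the rule. Instead we use the gradient of the error rate, through the matrix

$$Q_\delta(\mu)=\sum_{j=1}^g\Gamma_j\Gamma_j^t,\qquad\Gamma_j=\frac{\partial e(\delta,\mu)}{\partial\mu_j}\in\mathbb R^q. \tag{2.2}$$

For convex regions, the kernel of this matrix consists exactly of the directions in $\mathbb R^q$ that $\delta$ ignores. If contamination has a uniformly small effect, then (2.2), evaluated along the rule, is close to a continuous function of $\mu$. Proposition 1 can be applied to that function.

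## 3 Influence of Contamination

A *rule* is an arbitrary map $H\mapsto\delta(H)\in\mathcal D_s$ from training distributions to classifiers. Its error rate at the model $\theta$ is $\mathrm{ER}(H;\theta)=e(\delta(H),\theta)$. On a set $K$ of models, the largest effect of a fraction $\varepsilon$ of contamination is

$$\omega(\varepsilon)=\sup_{\theta\in K}\sup_G\big|\mathrm{ER}((1-\varepsilon)H_\theta+\varepsilon G;\theta)-\mathrm{ER}(H_\theta;\theta)\big|, \tag{3.1}$$

where $G$ ranges over all distributions of $(X,Y)$. We say that the influence *vanishes uniformly* on $K$ if $\omega(\varepsilon)=o(\varepsilon)$.

**Proposition 2** *For every $\Delta>0$ there is a compact set $K_\Delta$ of $\Delta$-separated configurations with the following property. For every $\eta>0$ there is $c>0$ such that each rule with*

$$\mathrm{ER}(H_\theta;\theta)\le\beta_s-\eta\qquad\text{for all }\theta\in K_\Delta$$

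*satisfies $\omega(\varepsilon)\ge c\,\varepsilon$ on $K_\Delta$ for all $0<\varepsilon<1$. In particular, a rule whose influence vanishes uniformly on $K_\Delta$ has $\sup_{K_\Delta}\mathrm{ER}(H_\theta;\theta)\ge\beta_s$.*

Neither the threshold $\beta_s$ nor the order $\varepsilon$ can be improved. To show this we use a functional $T(H)$ for $\theta$ with the following property, where $H_n$ is the empirical distribution of a training sample of size $n$.

**(E)** Uniformly in $G$ and on compact sets of models, $\|T((1-\varepsilon)H_\theta+\varepsilon G)-\theta\|=O(\varepsilon)$ as $\varepsilon\to0$, and $E_\theta\min(1,\|T(H_n)-\theta\|^2)=O(1/n)$.

For an example, estimate the centers by coordinatewise medians. Estimate $\Sigma$ from the normalized interquartile ranges of the variables and their pairwise sums in one group, as in Gnanadesikan and Kettenring (1972). Use a fixed default if a group is empty or the matrix is not positive definite. Near the model this is a smooth function of finitely many quantiles. Contamination changes the relevant distribution functions by $O(\varepsilon)$ in supremum norm, and sampling changes them by $O(n^{-1/2})$ in root mean square, so **(E)** holds.

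Two rules can be built from $T$. The *truncated rule* uses only the labels $1,\dots,s+1$, and chooses the one with the largest posterior probability under the model $T(H)$. The *best projection rule* minimizes $e(\delta,T(H))$ over $\mathcal D_s$. Both take values in $\mathcal D_s$.

**Proposition 3** *Let $K$ be a compact set of $\Delta$-separated models, and assume* **(E)**. *Put $\mathrm{Loss}_n=\sup_{\theta\in K}E_\theta|\mathrm{ER}(H_n;\theta)-\mathrm{ER}(H_\theta;\theta)|$.*

*(a) On $K$, the truncated rule satisfies*

$$\mathrm{ER}(H_\theta;\theta)\le\beta_s+\frac s2\exp\Big(-\frac{\Delta^2}8\Big),\qquad\omega(\varepsilon)=O(\varepsilon^2),\qquad\mathrm{Loss}_n=O(n^{-1}).$$

*(b) On $K$, the best projection rule satisfies*

$$\mathrm{ER}(H_\theta;\theta)=\mathrm{ER}_s(\theta)\le\frac g2\exp\Big(-\frac{\Delta^2}{2g^4}\Big),\qquad\omega(\varepsilon)=O(\varepsilon),\qquad\mathrm{Loss}_n=O(n^{-1/2}).$$

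*Moreover, for this rule the supremum over $G$ in (3.1) is $o(\varepsilon)$ at each fixed $\theta$.*

Among rules whose influence vanishes uniformly on $K_\Delta$, the smallest worst-case error rate therefore tends to $\beta_s$ as $\Delta\to\infty$. Among all rules it tends to zero.

The last statement of (b) shows that uniformity cannot be dropped. The error rate of the best projection rule has influence function zero at every model. Yet for large $\Delta$ and every $\varepsilon$, there is a model in $K_\Delta$ at which contamination raises it by order $\varepsilon$. The influence function alone does not detect this.

Uniformity costs nothing in the collinear setting of Croux et al (2005). The proof of (a) also gives $\omega(\varepsilon)=O(\varepsilon^2)$ and $\mathrm{Loss}_n=O(1/n)$ for Fisher's rule based on $T$, on compact sets of separated models whose centers span an affine space of dimension exactly $s$. The centers in $K_\Delta$ span at most $s+1$ dimensions, so one additional dimension is enough to destroy the property.

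## 4 Loss at Finite Samples

The slow rate in Proposition 3(b) cannot be avoided by leaving the class of functionals. A *procedure* is any measurable, possibly randomized, map $\delta_n$ from training samples of size $n$ to $\mathcal D_s$. The sample is now drawn from $H_\theta$ without contamination, and $\mathrm{ER}_n=e(\delta_n,\theta)$ is the resulting random error rate.

**Proposition 4** *For every $\Delta>0$ and $\eta>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and a procedure has $E_\theta[\mathrm{ER}_n]\le\beta_s-\eta$ for all $\theta\in K_\Delta$, then at some $\theta\in K_\Delta$*

$$P_\theta\big(|\mathrm{ER}_n-r|\ge c/\sqrt n\big)\ge c\qquad\text{for every real }r.$$

Since $r$ is arbitrary, it does not help to aim at a suboptimal limit, unless its worst-case error rate reaches $\beta_s$. For the loss relative to the best classifier in $\mathcal D_s$ we obtain the exact orders.

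**Corollary 1** *If $(g/2)\exp\{-\Delta^2/(2g^4)\}<\beta_s$, then as $\varepsilon\to0$ and $n\to\infty$,*

$$\inf_{\text{rules}}\ \sup_{\theta\in K_\Delta,\,G}\big\{\mathrm{ER}((1-\varepsilon)H_\theta+\varepsilon G;\theta)-\mathrm{ER}_s(\theta)\big\}\asymp\varepsilon,$$

$$\inf_{\text{procedures}}\ \sup_{\theta\in K_\Delta}E_\theta\big[\mathrm{ER}_n-\mathrm{ER}_s(\theta)\big]\asymp n^{-1/2}.$$

Classification efficiencies compare limits of $n$ times the expected loss. By Corollary 1, the maximum of this quantity over $K_\Delta$ diverges for every procedure, robust or not.

## 5 Symmetric Rules

Suppose now that the priors are equal. The truncated rule then favours $s+1$ groups merely because of their labels, which the usual methods do not do. Call a rule *symmetric* if permuting the labels in $H$ permutes the regions of $\delta(H)$ in the same way, whenever the $g$ conditional distributions under $H$ are distinct. Call a procedure symmetric if permuting the labels in the sample permutes the regions in the same way, in distribution. The classical and robust Fisher rules are symmetric if ties are broken without reference to the labels.

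**Proposition 5** *Let the priors be equal, and suppose that $g(g-1)$ has a prime factor larger than $s+1$. Then, for every $\Delta>0$, the set $K_\Delta$ can be chosen so that Propositions 2 and 4 hold for symmetric rules and procedures with $\beta_s$ replaced by $1-1/g$.*

The value $1-1/g$ is the error rate of random guessing. For $s=1$ the condition holds for all $g\ge3$. For $s=2$ it holds for all $g\ge4$ except $g=4$ and $g=9$. For each fixed $s$ it fails only finitely often, because by Størmer's theorem only finitely many pairs of consecutive integers have all their prime factors in a given finite set (see Lehmer 1964).

As an illustration, take the design of Table 3 in Croux et al (2005), with $s=1$ and three centers forming an equilateral triangle of side $\sqrt3$. Projecting parallel to a side gives the error rate $\frac43\Phi(-\sqrt3/4)\approx44.33\%$, where $\Phi$ is the standard normal distribution function. Projecting on an altitude merges two groups and gives $\frac13+\frac23\Phi(-3/4)\approx48.44\%$. Fisher's leading eigenvalue is double here, so an arbitrarily small stretch of the triangle can select either direction. This might look like a defect of the eigenvalue criterion. Proposition 5 shows that no other symmetric choice restores uniform second order behaviour for three groups in the plane, unless its worst-case error rate over well separated groups is at least $2/3$.

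## 6 Conclusions

The second order behaviour of the error rate holds uniformly for Fisher's rule when the number of discriminant functions equals the dimension spanned by the centers. Once the centers may span one more dimension, a rule with convex regions can keep it only at the worst-case price of abandoning all but $s+1$ groups. For symmetric rules with equal priors, under the condition of Proposition 5, the price is all discriminating power. The collinearity assumption for $s=1$ is thus more than a computational convenience.

These are worst-case statements, and they do not exclude second order behaviour at a given model. The thresholds and the orders in $\varepsilon$ and $n$ are explicit, but the constant $c$ comes from a compactness argument and depends on $g,p,s,\Delta,\eta$ and the priors. We have not treated non-convex regions. Nor have we determined the threshold for symmetric rules in the exceptional cases, of which the first is $g=4$, $s=2$.

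## Appendix

We write $\phi$ and $\phi_p$ for the standard normal densities in one and $p$ dimensions. The letter $C$ denotes constants that do not depend on $\varepsilon$, on $n$ or, in the lower bounds, on the rule.

**Proof of Proposition 1:** Let $\mathcal C$ consist of the configurations with $\|\mu_j\|=(j-1)\Delta$ for all $j$. They are $\Delta$-separated by the triangle inequality. Choose unit vectors $a_2,\dots,a_g\in\mathbb R^q$, any $q$ of which are linearly independent. By compactness there is $b>0$ such that, for every unit vector $z$, at most $s$ of the numbers $|a_j^tz|$ are smaller than $b$.

Fix $\xi>0$. For $M\in\mathcal P$ define $\mu(M)\in\mathcal C$ by $\mu_1(M)=0$ and

$$\mu_j(M)=(j-1)\Delta\frac{w_j}{\|w_j\|},\qquad w_j=(M+\xi I)^{-1/2}a_j.$$

The set $\mathcal P$ is compact and convex, so Brouwer's theorem gives an $M$ with $M=Q(\mu(M))$. Let $z$ be a unit eigenvector for $\lambda(M)$. Then $w_j^tMw_j\le1$ and $\|w_j\|^2\ge(a_j^tz)^2/(\lambda(M)+\xi)$. Hence

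$$\mu_j^tM\mu_j\le g^2\Delta^2b^{-2}(\lambda(M)+\xi)$$

for $j=1$ and for at least $g-1-s$ other labels. This gives (2.1) with $L=4g^2\Delta^2/b^2$ and with $\lambda+\xi$ in place of $\lambda$. Finally let $\xi\to0$ along a sequence on which $J$ is constant and $\mu$ converges. □

Two lemmas link Proposition 1 to the error rate. We metrize $\mathcal D_s$ by $\sum_j\int|1_{R_j}-1_{R'_j}|\phi_p$.

**Lemma 1**

(i) *$\mathcal D_s$ is compact, and $e(\delta,\theta)$ and $Q_\delta(\mu)$ are jointly continuous. The first and second derivatives of $e(\delta,\mu)$ in $\mu$ are bounded uniformly in $\delta$ and $\mu$.*

(ii) *For $\delta\in\mathcal D_s$, the matrix $Q_\delta(\mu)$ is singular and belongs to $\mathcal P$.*

(iii) *If $\delta\in\mathcal D_s$ and $z^tQ_\delta(\mu)z=0$, then all regions of $\delta$ are invariant under translation along $z$, up to null sets.*

*Proof:* (i) By Blaschke's selection theorem and a diagonal argument, every sequence of convex sets has a subsequence whose indicators converge locally in $L^1$ to that of a convex set. Apply this to each region, and pass to a further subsequence on which the subspaces in **(D)** converge. The limit regions form a partition up to null sets. They are invariant under the limit subspace, since translation is continuous in local $L^1$. The remaining claims follow by differentiating the normal densities under the integral sign.

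(ii) We have $\Gamma_j=-\pi_jE[Z^{(q)}1\{\mu_j+Z\in R_j\}]$, where $Z\sim N(0,I_p)$ and $Z^{(q)}$ denotes its first $q$ coordinates. Thus $\|\Gamma_j\|\le\pi_j$ and the trace is at most one. The subspace in **(D)** meets $\mathbb R^q$ in a non-zero vector, which is orthogonal to every $\Gamma_j$.

(iii) We may take $\|z\|=1$, and we have $z^t\Gamma_j=0$ for all $j$. Discard the regions with empty interior and replace the others by their closures. Their union is closed and has a null complement, so it is $\mathbb R^p$.

Take any $x$. Infinitely many of the points $x+kz$, $k=1,2,\dots$, lie in the same region $R_j$. This closed convex set then contains a half-line with direction $z$, so $R_j+tz\subset R_j$ for all $t\ge0$ (Rockafellar 1970, Theorem 8.3). We can therefore write

$$R_j=\{y+tz:\ y\perp z,\ t\ge\tau(y)\},\qquad\tau(y)\in[-\infty,\infty].$$

If $X^\perp$ is the projection on $z^\perp$ of an $N(\mu_j,I_p)$ vector, then

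$$0=-z^t\Gamma_j=\pi_jE\,\phi\big(\tau(X^\perp)-z^t\mu_j\big).$$

So $\tau$ is infinite almost everywhere, and $R_j+tz=R_j$ up to a null set for every real $t$. Two closed convex sets with interior that agree up to a null set are equal. Hence $R_j$ is invariant along $z$, and in particular it contains $x$.

The invariant regions thus cover $\mathbb R^p$. Distinct regions overlap only in null sets, so no other region has interior points. □

**Lemma 2** *Let $\mathcal C$ be as in Proposition 1 and let $\eta>0$. There is $c_0>0$ such that, for every continuous $Q:\mathcal C\to\mathcal P$, some $\mu\in\mathcal C$ satisfies*

$$\|Q_\delta(\mu)-Q(\mu)\|\ge c_0\qquad\text{for all }\delta\in\mathcal D_s\text{ with }e(\delta,\mu)\le\beta_s-\eta/2.$$

*Proof:* Suppose not. For each $m$, take a function $Q_m$ for which the claim fails with $c_0=1/m$. Let $\mu^m$ and $J_m$ be given by Proposition 1 for $Q_m$. There is then a $\delta_m$ with $e(\delta_m,\mu^m)\le\beta_s-\eta/2$ and $\|Q_{\delta_m}(\mu^m)-Q_m(\mu^m)\|<1/m$. Along a subsequence, $\mu^m\to\mu$, $\delta_m\to\delta$ and $J_m=J$. Hence $e(\delta,\mu)\le\beta_s-\eta/2$ and $Q_m(\mu^m)\to Q_\delta(\mu)$.

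The limit matrix is singular, so (2.1) gives $(\mu_j-\mu_k)^tQ_\delta(\mu)(\mu_j-\mu_k)=0$ for $j,k\in J$. By Lemma 1(iii), all groups in $J$ have the same allocation probabilities. Together they contribute at most $\max_{j\in J}\pi_j$ to the probability of correct classification. Each of the other $s$ groups contributes at most its prior. The total is at most $\pi_1+\dots+\pi_{s+1}$, so $e(\delta,\mu)\ge\beta_s$, a contradiction. □

**Proof of Proposition 2:** Take $\mathcal C$ from Proposition 1 with separation $\Delta+2$. Let $K_\Delta$ be the set of configurations within distance one of $\mathcal C$. It is compact and its elements are $\Delta$-separated.

Following the idea of Huber (1964), we construct one training distribution that is a contaminated version of several models. For $0<t\le1$ put

$$f_t(x)=\sup\{\phi_p(x-h):h\in\mathbb R^q,\ \|h\|\le t\}.$$

The mean value theorem gives $\int f_t\le1+\kappa t$ for a constant $\kappa$. Let $\varepsilon=\kappa t<1$. For $\mu\in\mathcal C$, let $H^\mu$ have priors $\pi_j$ and conditional densities $f_t(x-\mu_j)/\int f_t$. Whenever $\|\nu-\mu\|\le t$ we have $H^\mu\ge(1-\varepsilon)H_\nu$, so that $H^\mu=(1-\varepsilon)H_\nu+\varepsilon G$ for some $G$. Writing $\delta^\mu=\delta(H^\mu)$ and $\omega=\omega(\varepsilon)$, we obtain

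$$|e(\delta^\mu,\nu)-\mathrm{ER}(H_\nu;\nu)|\le\omega\qquad\text{for }\|\nu-\mu\|\le t. \tag{A.1}$$

Let $\mu,\mu'\in\mathcal C$ with $\|\mu-\mu'\|\le t/2$. By (A.1), the function $\nu\mapsto e(\delta^\mu,\nu)-e(\delta^{\mu'},\nu)$ is at most $2\omega$ in absolute value on the ball of radius $t/2$ around $\mu$. Its second derivatives are bounded, so by Taylor's formula its gradient at $\mu$ has norm at most $C(\omega/t+t)$. With Lemma 1(i) this gives

$$\|Q_{\delta^\mu}(\mu)-Q_{\delta^{\mu'}}(\mu')\|\le C(\omega/t+t).$$

Cover $\mathcal C$ by finitely many open balls of radius $t/2$ with centers $\mu^i\in\mathcal C$, and take a subordinate partition of unity $\chi_i$. Then $Q=\sum_i\chi_iQ_{\delta^{\mu^i}}(\mu^i)$ is a continuous map into $\mathcal P$, and

$$\|Q_{\delta^\mu}(\mu)-Q(\mu)\|\le C(\omega/t+t)\qquad\text{for all }\mu\in\mathcal C. \tag{A.2}$$

If $\omega>\eta/2$, then $\omega\ge\eta\varepsilon/2$. Otherwise (A.1) gives $e(\delta^\mu,\mu)\le\beta_s-\eta/2$ on $\mathcal C$, and Lemma 2 yields $C(\omega/t+t)\ge c_0$. For $t\le c_0/(2C)$ it follows that $\omega\ge c_0\varepsilon/(2C\kappa)$.

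This proves the bound for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of the rule. Contamination neighbourhoods are nested, so $\omega$ is non-decreasing. The bound therefore holds for all $\varepsilon<1$ with a smaller constant. □

**Proof of Proposition 3:** Let $f_j$ and $f_j'$ be $\pi_j$ times the density of group $j$ under $\theta\in K$ and under $\theta'$, and put $d=\|\theta'-\theta\|$. For $k$ groups that are $\Delta$-separated we have the Bhattacharyya bound

$$\int\Big(\sum_{j\le k}f_j-\max_{j\le k}f_j\Big)\le\sum_{i<j\le k}\int\sqrt{f_if_j}\le\frac{k-1}2\exp\Big(-\frac{\Delta^2}8\Big). \tag{A.3}$$

Note also that **(E)** with $G=H_\theta$ gives $T(H_\theta)=\theta$.

(a) The bound on the error rate is (A.3) with $k=s+1$. Using $\theta'$ instead of $\theta$ in the rule increases the error rate by $\sum_{i\ne j}\int_{A_{ij}}(f_i-f_j)$, where $A_{ij}$ is the set on which the allocation changes from $i$ to $j$.

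Let $\Lambda=\log(f_i/f_j)$ and $\Lambda'=\log(f'_i/f'_j)$. On $A_{ij}$ we have $\Lambda'\le0\le\Lambda$ and $f_i-f_j\le f_i\Lambda$. Both functions are affine, and $|\Lambda-\Lambda'|\le Cd(1+\|x\|)$ for small $d$. In group $i$, the variable $\Lambda(X)$ is normal with variance at least $\Delta^2$. Complete it to an affine coordinate system by an independent standard normal vector $Z$, so that $\|X\|\le C(1+|\Lambda|+\|Z\|)$ uniformly on $K$. For small $d$, the event $A_{ij}$ then implies $0\le\Lambda\le Cd(1+\|Z\|)$. Conditioning on $Z$ gives

$$\int_{A_{ij}}f_i\Lambda\le Cd^2E(1+\|Z\|)^2.$$

The increase is thus at most $C\min(1,d^2)$, and **(E)** completes the proof of (a).

This argument only uses that the estimated score differences are affine, with coefficients within $O(d)$ of the optimal ones. That is also true of Fisher's rule on all $g$ labels when the centers span exactly $s$ dimensions. Indeed, the rule is then optimal, and the gap after the $s$-th eigenvalue makes $VV^t$ locally smooth. This justifies the remark at the end of Section 3.

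(b) A minimizer exists by Lemma 1(i), and by joint continuity it can be chosen measurably in $\theta$. To bound $\mathrm{ER}_s$, standardize so that $\Sigma=I_p$, and let $u_{ij}$ be the unit vector along $\mu_i-\mu_j$. Slabs of total width less than two cannot cover the unit ball (Bang 1951). Hence some unit vector $v$ has $|v^tu_{ij}|\ge2/g^2$ for all $i<j$. The Bayes classifier based on $v^tx$ belongs to $\mathcal D_s$, and (A.3) with separation $2\Delta/g^2$ gives the bound.

Let $\delta$ and $\delta'$ be any minimizers for $\theta$ and $\theta'$. Since $e(\delta',\theta')\le e(\delta,\theta')$, we have for small $d$

$$0\le e(\delta',\theta)-\mathrm{ER}_s(\theta)\le\sum_j\int(1_{R_j}-1_{R_j'})(f_j-f_j')\le d\sum_j\int|1_{R_j}-1_{R_j'}|F. \tag{A.4}$$

Here $F$ is an integrable bound for the gradients of the $f_j$ with respect to $\theta$ on a neighbourhood of $K$. With **(E)**, this gives the orders of $\omega$ and $\mathrm{Loss}_n$.

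Finally, fix $\theta$ and let $\theta'\to\theta$ along a sequence. Every subsequence has a further subsequence on which $\delta'$ converges, and the limit is a minimizer for $\theta$. Taking this limit as $\delta$ makes the right side of (A.4) $o(d)$. □

**Proof of Proposition 4:** We apply Lemma 2 to an expected output of the procedure. Chase et al (2023) use a fixed point theorem in a similar way to study replicability. The map $Q(\mu)=E_\mu[Q_{\delta_n}(\mu)]$ takes values in $\mathcal P$. It is continuous by Lemma 1(i), because the law of the sample is continuous in total variation. Let $\mu$ be given by Lemma 2.

Suppose the conclusion fails for some $c<1$. Then each $\nu\in K_\Delta$ has a number $r(\nu)$ with

$$P_\nu\big(|e(\delta_n,\nu)-r(\nu)|\ge c/\sqrt n\big)<c.$$

Put $\nu_0=\mu$, and obtain $\nu_1,\dots,\nu_{qg}\in K_\Delta$ by adding $n^{-1/2}$ to one coordinate of $\mu$ at a time. If that coordinate belongs to group $j$, the likelihood ratio of the sample satisfies

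$$E_{\nu_i}(dP_\mu/dP_{\nu_i})^2=\{1-\pi_j+\pi_j\exp(1/n)\}^n<4.$$

By the Cauchy–Schwarz inequality, the event

$$\Omega=\big\{|e(\delta_n,\nu_i)-r(\nu_i)|<c/\sqrt n\ \text{ for }i=0,\dots,qg\big\}$$

therefore has $P_\mu(\Omega^c)\le2(qg+1)\sqrt c$.

On $\Omega$, Taylor's formula shows that the $i$-th partial derivative of $e(\delta_n,\cdot)$ at $\mu$ is within $2c+Cn^{-1/2}$ of the non-random number $\sqrt n\{r(\nu_i)-r(\nu_0)\}$. Any two values taken by $Q_{\delta_n}(\mu)$ on $\Omega$ thus differ by at most $C(c+n^{-1/2})$. Since $\mathcal P$ is bounded,

$$\|Q_{\delta_n}(\mu)-Q(\mu)\|\le C(\sqrt c+n^{-1/2})\qquad\text{on }\Omega.$$

Choose $c$ and $n_0$ so that this is smaller than $c_0$ and $P_\mu(\Omega^c)<\eta/2$. By Markov's inequality, $P_\mu(e(\delta_n,\mu)\le\beta_s-\eta/2)\ge\eta/2$. This event therefore meets $\Omega$, which contradicts Lemma 2. □

**Proof of Corollary 1:** The upper bounds are in Proposition 3(b). For the lower bounds, choose $\eta>0$ with $\mathrm{ER}_s\le\beta_s-2\eta$ on $K_\Delta$. There is nothing to prove for a rule or procedure whose maximal loss exceeds $\eta$. Otherwise Proposition 2 or Proposition 4 applies. In the first case, both error rates in (3.1) are at least $\mathrm{ER}_s(\theta)$, so the maximal loss is at least $\omega(\varepsilon)\ge c\varepsilon$. In the second, taking $r=\mathrm{ER}_s(\theta)$ gives an expected loss of at least $c^2/\sqrt n$. □

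For symmetric rules, Proposition 1 is replaced by the following lemma. Its proof combines an index argument of Borsuk–Ulam type, of the kind used for configuration spaces by Cohen and Lusk (1976), with the idea of the fixed point transfer of Dold (1976).

**Lemma 3** *Suppose that a prime $\ell>s+1$ divides $g(g-1)$. For every $\Delta>0$ there are a compact set $\mathcal C$ of $\Delta$-separated configurations, closed under relabelling, and a constant $L$ with the following property. If $Q:\mathcal C\to\mathcal P$ is continuous and invariant under relabelling, then (2.1) holds at some $\mu\in\mathcal C$ with $J=\{1,\dots,g\}$.*

*Proof:* The prime $\ell$ is odd, $q\le\ell-1$, and $g=a\ell$ or $g=a\ell+1$ for an integer $a\ge1$.

*Step 1: the configurations.* Let $U\subset\mathbb R^\ell$ be the subspace of vectors with sum zero. Let $S$ be the set of $q\times\ell$ matrices $x$ of norm one with all rows in $U$. The group $\mathbb Z_\ell$ acts on $U$ and $S$ by cyclic shifts. If $x$ has columns $x_1,\dots,x_\ell$, let $y(x)$ be the configuration of the points $i\,x_j$, for $1\le i\le a$ and $1\le j\le\ell$, together with the origin if $g=a\ell+1$. A shift of $x$ relabels $y(x)$.

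The differences between the $g$ points have the form $xv$, where $v$ runs through a finite shift-invariant set $\mathcal E$ of non-zero integer vectors with at most two non-zero entries. Since $\ell\ge3$, each $U\cap v^\perp$ is a hyperplane of $U$. For non-empty $\sigma\subset\mathcal E$, let $U_\sigma$ be the intersection of the corresponding hyperplanes. If $U_\sigma=\{0\}$, then $\max_{v\in\sigma}\|xv\|$ is positive on $S$. Choose $\rho>0$ so small that all these maxima are at least $\rho$ on $S$, and that

$$S_0=\{x\in S:\ \|xv\|\ge\rho\text{ for all }v\in\mathcal E\}$$

is non-empty. Let $\mathcal C$ consist of all relabellings of $(\Delta/\rho)y(x)$ with $x\in S_0$.

*Step 2: the complement of $S_0$.* Consider the simplicial complex whose simplices are the sets $\sigma$ with $U_\sigma\ne\{0\}$. For $x\in S\setminus S_0$, the set $\{v:\|xv\|<\rho\}$ is such a simplex. Barycentric coordinates proportional to $(\rho-\|xv\|)_+$ therefore define a continuous equivariant map from $S\setminus S_0$ to this complex.

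Let $\Pi$ be the complex whose vertices are the distinct non-zero spaces $U_\sigma$ and whose simplices are their chains. The assignment $\sigma\mapsto U_\sigma$ reverses inclusions. It thus defines an equivariant simplicial map from the barycentric subdivision of the first complex to $\Pi$. The spaces $U_\sigma$ have dimensions between $1$ and $\ell-2$, so $\dim\Pi\le\ell-3$.

The action on $\Pi$ is free. Indeed, a non-trivial shift fixing a point would preserve a chain, and hence each of its members, since their dimensions differ. But each $U_\sigma$ is defined by rational equations, and the characteristic polynomial $1+X+\dots+X^{\ell-1}$ of the shift on $U$ is irreducible over the rationals.

*Step 3: a non-zero cohomology class.* Cohomology is taken with coefficients in the field $\mathbb F_\ell$. Fix a generator of $H^{\ell-2}(B\mathbb Z_\ell)$. For a metrizable free $\mathbb Z_\ell$-space $X$, let $\alpha(X)\in H^{\ell-2}(X/\mathbb Z_\ell)$ be its pull-back under the classifying map. This class is natural under equivariant maps, and $\alpha(\Pi)=0$ for reasons of dimension.

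Let $A$ be the space of positively oriented orthonormal bases of $U$, on which the shifts act freely. We claim that $\alpha(A)\ne0$. Write $\ell=2m+1$. The quotient $A/\mathbb Z_\ell$ is homotopy equivalent to the total space of the principal $SO(2m)$-bundle over $B\mathbb Z_\ell$ associated with $U$. For odd $\ell$, the cohomology of $SO(2m)$ is an exterior algebra on generators of degrees $3,7,\dots,4m-5$ and $2m-1$. These generators transgress to the Pontryagin classes $p_1,\dots,p_{m-1}$ and to the Euler class (Borel 1953).

The space $U$ is a sum of planes on which the shift acts as a rotation by $2\pi k/\ell$, for $k=1,\dots,m$. Its total Pontryagin class is therefore $\prod_{k=1}^m(1+k^2\zeta^2)$, where $\zeta$ generates $H^2(B\mathbb Z_\ell)$. The squares $1^2,\dots,m^2$ are the $m$ roots of $X^m-1$ in $\mathbb F_\ell$, so $p_1=\dots=p_{m-1}=0$. By multiplicativity, the differentials $d_r$ of the Serre spectral sequence vanish for $2\le r<2m$. A class of degree $2m-1=\ell-2$ in the base can be hit only by one of these. This proves the claim.

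*Step 4: a fixed point in $S_0$.* Let $\mathcal S$ be the space of symmetric $q\times q$ matrices, and let $M^*$ be the point of $\mathcal P$ nearest to $M\in\mathcal S$. Extend $x\mapsto Q((\Delta/\rho)y(x))$ from $S_0$ to a continuous shift-invariant map $\tilde Q:S\to\mathcal P$. This is done by applying Tietze's theorem, projecting on $\mathcal P$, and averaging over the shifts.

For $b\in A$, let $R(b)$ be the matrix whose rows are the first $q$ vectors of $b$, so that $R(b)R(b)^t=I_q$. Fix $\xi>0$ and put

$$x(b,M)=\frac{(M^*+\xi I)^{-1/2}R(b)}{\{\operatorname{tr}(M^*+\xi I)^{-1}\}^{1/2}}\in S,\qquad\psi(b,M)=M-\tilde Q(x(b,M)).$$

The map $x$ is equivariant in $b$. Hence $\psi$ is well defined on $N=(A/\mathbb Z_\ell)\times\mathcal S$, and so is the open set $O=\{x(b,M)\notin S_0\}$. Let $Z=\psi^{-1}(0)$, and suppose that $Z\subset O$.

Write $\alpha$ for the pull-back of $\alpha(A)$ to $N$, and let $u$ generate $H^{\dim\mathcal S}(\mathcal S,\mathcal S\setminus\{0\})$. By Step 2, the preimage of $O$ in $A\times\mathcal S$ maps equivariantly to $\Pi$, so $\alpha$ vanishes on $O$. Excision gives $H^*(N,N\setminus Z)\cong H^*(O,O\setminus Z)$. Therefore $\alpha\smile\psi^*u=0$ in $H^*(N,N\setminus Z)$.

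Now let $D\subset\mathcal S$ be a closed ball around zero containing $\mathcal P$. The homotopy $M-t\tilde Q(x(b,M))$, $0\le t\le1$, has no zero with $M\notin D$. On the pair $(A/\mathbb Z_\ell)\times(\mathcal S,\mathcal S\setminus D)$, the class $\alpha\smile\psi^*u$ thus restricts to the cross product of $\alpha(A)$ with a generator. By Step 3 and the Künneth formula this is non-zero, a contradiction.

*Step 5: conclusion.* There is therefore a zero of $\psi$ with $x=x(b,M)\in S_0$. For $\mu=(\Delta/\rho)y(x)$ we have $M=M^*=Q(\mu)$, and

$$\operatorname{tr}(x^tMx)=\frac{\operatorname{tr}\{M(M+\xi I)^{-1}\}}{\operatorname{tr}(M+\xi I)^{-1}}\le q(\lambda(M)+\xi).$$

Since $(xv)^tM(xv)\le\|v\|^2\operatorname{tr}(x^tMx)$, inequality (2.1) holds for all pairs of labels, with $L=q(\Delta/\rho)^2\max_{\mathcal E}\|v\|^2$ and with $\lambda+\xi$ in place of $\lambda$. Let $\xi\to0$ and use the compactness of $\mathcal C$. □

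**Proof of Proposition 5:** Take $\mathcal C$ from Lemma 3 with separation $\Delta+2$, and define $K_\Delta$ as before. For functions $Q$ invariant under relabelling, the proof of Lemma 2 now produces a limit classifier whose allocation probabilities are the same in all $g$ groups. Its error rate is $1-1/g$. Lemma 2 therefore holds for invariant $Q$ with $1-1/g$ in place of $\beta_s$.

It remains to check that the functions $Q$ used above can be taken invariant. In the proof of Proposition 2, relabelling $\mu$ relabels $H^\mu$, whose conditional distributions are distinct. For a symmetric rule this only permutes the vectors $\Gamma_j$, so $Q_{\delta^\mu}(\mu)$ is invariant. Averaging $Q$ over all relabellings then preserves (A.2). In the proof of Proposition 4, the function $E_\mu[Q_{\delta_n}(\mu)]$ is already invariant for a symmetric procedure. The rest of both proofs is unchanged. □
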